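# An Elementary Proof of Minimal-dimensional Convex Calibration for Classification with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification with rejection (CwR), a classifier may decline to predict at a fixed cost $c$. Cao, Bao, and An [2026] proved that, for $K\ge3$ classes and $c\in(0,0.5)$, the smallest dimension of a convex calibrated surrogate loss for CwR is exactly 2. We give a short, self-contained proof of this theorem, for their loss and link and over their whole parameter range. We read a prediction as an interval. A wrong acceptance is improved by widening the interval, and a wrong rejection by collapsing it to a point. Both improvements follow from the triangle inequality, so property elicitation and the calibration theory of polyhedral losses are not needed. The lower bound takes one paragraph, including constrained domains. We also give short proofs of their 4-dimensional calibration theorem and their embedding dimension theorem at $c=0.5$. As a by-product, we lower the dimension at this cost from 4 to 3.

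## 1 Introduction

When a wrong prediction is expensive, it may be better to make none. Classification with rejection (CwR) models this choice by the zero-one-$c$ loss, which charges 1 for a mistake and $c$ for a rejection. Since this loss is hard to optimize, one minimizes a convex surrogate and converts its real-valued scores into decisions. The surrogate is *calibrated* if nearly optimal scores always give optimal decisions.

The number of scores is the *dimension* of the surrogate, and its least possible value is the *convex calibration dimension*. For $K$ classes and $c\le0.5$, the best known value was long $\lceil\log_2K\rceil$ [Ramaswamy et al., 2018]. The main theorem of Cao et al. [2026, Corollaries 14 and 15] removes the dependence on $K$: for $c<0.5$, an explicit 2-dimensional loss is calibrated, and no 1-dimensional convex loss is calibrated when $K\ge3$.

Their proof, the only previous one we know of, first describes the surrogate minimizers through medians and quantiles. It then shows that wrong predictions are uniformly far from the minimizers. Finally, a general theorem on polyhedral losses converts this distance into a gap in risk.

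In this work, we obtain the gap directly, by exhibiting a better prediction for each wrong one. Section 3 gives the two moves that do so. Section 4 deduces calibration and proves the lower bound. **These two sections, with Lemma 2, are the entire proof of the main theorem.** The remaining sections treat $c=0.5$. Section 5 applies the same moves to the 4-dimensional loss of Cao et al., and shows that this dimension is not minimal, which answers the question in their conclusion. Section 6 determines the embedding dimension. Table 1 compares the arguments.

| Result | Ingredients in Cao et al. [2026] (their numbering) | Ingredients here |
|---|---|---|
| Dimension 2 suffices for $c<0.5$ | Lemmas 7–9, 13, 26–28 and Theorem 10; conditional value-at-risk (CVaR); sharp minima; the separated-link theorem of Finocchiaro et al. [2024] | Two moves |
| Dimension 1 does not suffice | Two results of Finocchiaro et al. [2020]; a reduction of constrained to unconstrained losses (Theorem 32, Lemma 33) | Three points on a line |
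| Dimension 4 suffices for $c=0.5$ | Lemmas 17, 30, 31 and Theorem 18; the separated-link theorem | The same two moves |
| Embedding lower bound | An affine sandwich theorem; the Danzer–Grünbaum theorem | One volume comparison |

*Table 1: What each proof relies on.*

**Related work.** The 2- and 4-dimensional losses, their links, and the idea of placing the labels on the real line are due to Cao et al. [2026]. Their hinge term comes from the CVaR objective of Rockafellar and Uryasev [2002]. Three observations in their analysis reappear in ours: at most one label lies at distance less than $1/2$ from a point, the median term must offset a slope of 1, and the case $c=0.5$ splits at tail mass $1/4$.

Direct comparison of risks is the classical route to excess risk bounds for CwR [Bartlett and Wegkamp, 2008, Ramaswamy et al., 2018]. Inequality (4) below is the usual argument for the majority theorem of location theory [Witzgall, 1964]. Our 1-dimensional lower bound uses a mixture of subgradients that sums to zero, a device found in Ramaswamy and Agarwal [2016] and Finocchiaro et al. [2021]. The volume comparison adapts the packing argument of Danzer and Grünbaum [1962].

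## 2 Preliminaries

Let $\mathcal Y:=\{1,\dots,K\}\subset\mathbb R$ with $K\ge2$, and let $\Delta^K$ be the set of distributions on $\mathcal Y$. For $\boldsymbol\eta\in\Delta^K$, we write $Y\sim\boldsymbol\eta$ and
$$q_t:=1-\eta_t=\Pr(Y\ne t).$$
Let $(x)_+:=\max\{x,0\}$, and let $[\![\cdot]\!]$ be the Iverson bracket.

### 2.1 Classification with Rejection (CwR)

The set of decisions is $\widehat{\mathcal Y}:=\mathcal Y\cup\{\bot\}$, where $\bot$ denotes rejection.

**Definition 1** (Zero-one-$c$ Loss). *For $c\in(0,1)$, set $\ell_{01c}(t,y):=[\![t\ne y]\!]$ for $t\in\mathcal Y$, and $\ell_{01c}(\bot,y):=c$.*

Thus label $t$ has risk $q_t$, and rejection has risk $c$. The decisions of least risk form Chow's rule [Chow, 1970]. We call every other decision *wrong* for $\boldsymbol\eta$.

**Lemma 2** (Wrong Decisions). *Let $c\le0.5$. If a label $t$ is wrong, then $q_t>c$. If rejection is wrong, then $q_t<c$ for a most probable label $t$.*

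*Proof.* If $q_t\le c$, then $q_y\ge\eta_t\ge1/2\ge q_t$ for all $y\ne t$, so $t$ has least risk. The second claim is immediate. □

### 2.2 Calibrated Surrogate Losses

A convex surrogate of dimension $d$ is a function $L:\mathcal C\times\mathcal Y\to\mathbb R$ that is convex in its first argument, where $\mathcal C\subseteq\mathbb R^d$ is convex. Points of $\mathcal C$ are *reports*, and a *link* is a map $\varphi:\mathcal C\to\widehat{\mathcal Y}$. For a given $\boldsymbol\eta$, the risk of a report $u$ is $R(u):=\mathbb E[L(u,Y)]$, and $u$ is *wrong* if $\varphi(u)$ is wrong.

**Definition 3** (Calibration). *The pair $(L,\varphi)$ is calibrated if, for every $\boldsymbol\eta\in\Delta^K$,*
$$\inf_{u\text{ wrong}}R(u)>\inf_{u\in\mathcal C}R(u).$$

For a nonnegative loss, it suffices to find for each $\boldsymbol\eta$ a number $g>0$ such that every wrong report can be replaced by one whose risk is lower by at least $g$.

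**Definition 4** (Convex Calibration Dimension [Ramaswamy and Agarwal, 2016]). *The convex calibration dimension of $\ell_{01c}$ is the least dimension of a convex surrogate that is calibrated with some link.*

## 3 Improving Wrong Reports through Two Moves

Given a penalty $D:\mathbb R\times\mathcal Y\to[0,\infty)$, consider the loss
$$L_D((\theta,r),y):=r+\frac1c\big(|\theta-y|-r\big)_++D(\theta,y),\qquad(\theta,r)\in\mathbb R^2.\tag{1}$$
It is nonnegative since $1/c\ge1$, and it is convex whenever $D(\cdot,y)$ is.

Think of $(\theta,r)$ as the interval $[\theta-r,\theta+r]$. The first two terms charge its radius and $1/c$ times its distance from $y$. The two lemmas below concern the risk $R$ of $L_D$, and they hold for negative $r$ as well.

**Lemma 5** (Widening). *If $t$ is a label nearest to $\theta$ and $r\le1/2$, then*
$$R(\theta,r)-R(\theta,\tfrac12)\ \ge\ \big(\tfrac12-r\big)\Big(\frac{q_t}{c}-1\Big).$$

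*Proof.* Every label $y\ne t$ has $|\theta-y|\ge1/2$. So raising $r$ to $1/2$ lowers the hinge $(|\theta-y|-r)_+$ of each such label by exactly $1/2-r$. It does not raise the hinge of $t$, and it raises the first term of (1) by $1/2-r$. □

**Lemma 6** (Collapsing). *If $t$ is a label with $\mathbb E[D(\theta,Y)-D(t,Y)]\ge|\theta-t|$, then*
$$R(\theta,r)-R(t,0)\ \ge\ \big(r+|\theta-t|\big)\Big(1-\frac{q_t}{c}\Big).$$

*Proof.* Put $h:=|\theta-t|$. For every label $y$,
$$(|\theta-y|-r)_+\ \ge\ |t-y|-(r+h)[\![y\ne t]\!].$$
This is the triangle inequality if $y\ne t$, and the right side is 0 if $y=t$. Taking expectations in (1) gives $R(\theta,r)-R(t,0)\ge r-(r+h)q_t/c+h$. □

Widening helps when $q_t>c$, and collapsing helps when $q_t<c$. These are exactly the two cases of Lemma 2.

## 4 Convex Calibration Dimension of CwR when $c<0.5$

### 4.1 Calibration Analysis

The loss of Cao et al. [2026] is (1) with $D(\theta,y)=\lambda|\theta-y|$:
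$$L^c((\theta,r),y):=r+\frac1c\big(|\theta-y|-r\big)_++\lambda|\theta-y|.\tag{2}$$
Their link, with ties broken arbitrarily, is
$$\varphi^\tau(\theta,r):=\begin{cases}\text{a label nearest to }\theta,&r\le\tau,\\ \bot,&r>\tau.\end{cases}\tag{3}$$
They assume $\lambda>1/(1-2c)$. Our proof also allows equality.

**Theorem 7.** *For $c\in(0,0.5)$, $\tau\in(0,0.5)$, and $\lambda\ge\frac1{1-2c}$, the pair $(L^c,\varphi^\tau)$ is calibrated.*

*Proof.* Fix $\boldsymbol\eta$ and a wrong report $(\theta,r)$.

Suppose it is linked to a label $t$. Then $r\le\tau$, and $q_t>c$ by Lemma 2. By Lemma 5, widening lowers the risk by at least $(\frac12-\tau)(q_t/c-1)>0$.

Suppose it is linked to $\bot$. Then $r>\tau$, and $q_t<c$ for a most probable label $t$. Moving from $t$ to $\theta$ increases the distance to $t$ by $|\theta-t|$, and decreases the distance to any other label by at most that much. Hence
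$$\lambda\,\mathbb E\big[|\theta-Y|-|t-Y|\big]\ \ge\ \lambda(1-2q_t)|\theta-t|\ \ge\ |\theta-t|.\tag{4}$$
By Lemma 6, collapsing lowers the risk by at least $\tau(1-q_t/c)>0$.

These gaps depend on the report only through $t$, which takes finitely many values. This proves calibration. □

### 4.2 Impossibility of One Dimension

On a line, one of three labels must be predicted between the other two, and this already rules out calibration. The argument allows any convex domain and does not assume that risks attain their infima.

**Theorem 8.** *For $K\ge3$ and $c\in(0,1)$, no convex surrogate on a convex set $\mathcal C\subseteq\mathbb R$ is calibrated with any link.*

*Proof.* Suppose $(L,\varphi)$ is calibrated. For $i=1,2,3$, calibration at the point mass on $i$ gives a report $u_i$ such that
$$L(u_i,i)<L(u,i)\quad\text{whenever }\varphi(u)\ne i.$$
In particular $\varphi(u_i)=i$, so the three reports are distinct. After renaming the labels, $u_1<u_2<u_3$. Then $u_2$ is interior to $\mathcal C$, so $L(\cdot,1)$ and $L(\cdot,3)$ have subgradients $g_1$ and $g_3$ there. Since $L(u_1,1)<L(u_2,1)$ and $L(u_3,3)<L(u_2,3)$, we have $g_1>0>g_3$. Choose $\boldsymbol\eta$ supported on $\{1,3\}$ with $\eta_1g_1+\eta_3g_3=0$. Then $u_2$ minimizes the risk. But $\varphi(u_2)=2$ is wrong because $q_2=1>c$, a contradiction. □

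Theorems 7 and 8 give the main theorem.

**Corollary 9.** *If $K\ge3$ and $c\in(0,0.5)$, then $\ell_{01c}$ has convex calibration dimension exactly 2.*

The two moves give further information. They make explicit the linear regret bound noted by Cao et al. [2026, Remark 20], with a constant independent of $K$. They also recover the description of the minimizers in their Theorem 10. The proof is in Appendix A.

**Corollary 10.** *Under the assumptions of Theorem 7, the following hold for every $\boldsymbol\eta$.*

*(a) For every report $u$, the excess zero-one-$c$ risk of $\varphi^\tau(u)$ is at most*
$$c\max\Big\{\frac1\tau,\frac2{1/2-\tau}\Big\}\,\big(R(u)-\inf R\big).$$
*For $\tau=1/6$, the constant is $6c$.*

*(b) The risk has a minimizer, and at each minimizer $(\theta,r)$ the radius $r$ is a $(1-c)$-quantile of $|\theta-Y|$. If $\eta_t>1-c$, the only minimizer is $(t,0)$.*

## 5 Constant-dimensional Surrogate Losses when $c=0.5$

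The proofs for this section are in Appendix B.

### 5.1 Calibration of the 4-dimensional Loss

At $c=0.5$, the only step of Theorem 7 that fails is (4). Cao et al. [2026] handle this cost with two copies of (1), whose penalties are the pinball losses
$$\rho_\alpha(\theta,y):=\frac{\alpha}{1-\alpha}(y-\theta)_++(\theta-y)_+.$$
With $D^\pm:=\lambda^\pm\rho_{0.5\pm\delta}$, their loss is
$$\widehat L((\theta_1,r_1,\theta_2,r_2),y):=L_{D^+}((\theta_1,r_1),y)+L_{D^-}((\theta_2,r_2),y).$$
Their link $\hat\varphi^\tau$ returns a label nearest to $\theta_i$ for the first $i$ with $r_i\le\tau$, and rejects if there is no such $i$.

**Theorem 11.** *Let $c=0.5$, $\tau\in(0,0.5)$, $\delta\in(0,0.25)$, and $m:=\min\{\delta,0.25-\delta\}$. If $\lambda^\pm\ge(0.5\mp\delta)/m$, then $(\widehat L,\hat\varphi^\tau)$ is calibrated.*

Since the risk is a sum, it is enough to widen or collapse one of the two intervals.

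### 5.2 A 3-dimensional Loss

The two moves also suggest how to design a loss. Each label $t$ needs a point to collapse to. Near that point, it needs a direction that raises its own loss at rate at most 1 and lowers all other losses at rate 1. The curve $(x,x^2,x^3)$ and its second derivative supply both.

**Theorem 12.** *For $c=0.5$ and every $K\ge2$, there is a calibrated polyhedral (convex and piecewise affine) surrogate on $\mathbb R^3$.*

Hence $\widehat L$ does not attain the convex calibration dimension. This result is additional: none of our proofs of the theorems of Cao et al. depends on it.

## 6 Embedding Dimension through a Volume Comparison

**Definition 13** (Embedding [Finocchiaro et al., 2020]). *A loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R$ embeds $\ell_{01c}$ if some map $\psi:\widehat{\mathcal Y}\to\mathbb R^d$ has two properties. First, $L(\psi(t),y)=\ell_{01c}(t,y)$ for all $t$ and $y$. Second, for every $\boldsymbol\eta$, the report $\psi(t)$ minimizes $R$ exactly when $t$ is not wrong. The embedding dimension is the least $d$ for which a polyhedral loss embeds $\ell_{01c}$.*

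The next statement is Theorem 23 of Cao et al. [2026]. We prove it in Appendix C by packing shrunken copies of a polytope into itself.

**Theorem 14.** *Let $c=0.5$. Every convex loss on $\mathbb R^d$ that embeds $\ell_{01c}$ satisfies $K\le2^d$, and the embedding dimension is $\lceil\log_2K\rceil$.*

With Theorem 11, this recovers their refutation of Finocchiaro et al. [2020, Conjecture 23] for $K>16$. Theorem 12 extends the range.

**Corollary 15.** *For $c=0.5$ and $K>8$, the embedding dimension of $\ell_{01c}$ exceeds its convex calibration dimension.*

## 7 Conclusions

We proved that CwR with $c<0.5$ and $K\ge3$ has convex calibration dimension 2, using two explicit moves for the upper bound and three points on a line for the lower bound. The calibration proof never locates a surrogate minimizer, and it yields an explicit regret bound. At $c=0.5$ and $K\ge3$, Theorems 8 and 12 show that the dimension is 2 or 3. We do not determine which value holds for large $K$.

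## A Proof of Corollary 10

*Proof.* (a) Only wrong reports matter. A wrong rejection has excess risk $c-q_t$, where $t$ is a most probable label. A wrong label $t$ has excess risk at most $2(q_t-c)$. Indeed, it exceeds rejection by $q_t-c>0$, and it exceeds any other label $y$ by $q_t-q_y\le2q_t-1\le2(q_t-c)$. Comparing these values with the two gaps in the proof of Theorem 7 gives the bound.

(b) We have $L^c\ge\lambda|\theta-y|+\max\{r,(1-1/c)r\}$. So the risk is continuous and coercive, and it has a minimizer. Let $(\theta,r)$ be any minimizer and put $Z:=|\theta-Y|$. The one-sided derivatives in $r$ give
$$1-\Pr(Z\ge r)/c\ \le\ 0\ \le\ 1-\Pr(Z>r)/c,$$
which says that $r$ is a $(1-c)$-quantile of $Z$. In particular, $r\ge0$. If $q_t<c$, then (4) and Lemma 6 force $r+|\theta-t|\le0$, so $(\theta,r)=(t,0)$. □

## B Proofs for Section 5

### B.1 Proof of Theorem 11

*Proof.* Fix $\boldsymbol\eta$. If a report is linked to a wrong label $t$, widen the interval that produced $t$. By Lemmas 2 and 5, the risk drops by at least $(\frac12-\tau)(2q_t-1)>0$.

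If a report is wrongly rejected, then $r_1,r_2>\tau$ and some label $t$ has $q_t<1/2$. Put $a:=\Pr(Y<t)$ and $b:=\Pr(Y>t)$, so that $a+b<1/2$. The function $(1-\alpha)\rho_\alpha(\cdot,y)$ has slope $-\alpha$ to the left of $y$ and slope $1-\alpha$ to the right. Hence, for all $\theta$,
$$(1-\alpha)\,\mathbb E[\rho_\alpha(\theta,Y)-\rho_\alpha(t,Y)]\ \ge\ \min\{\alpha-a,\ 1-\alpha-b\}\,|\theta-t|.$$
If $b\le1/4$, the minimum is at least $m$ for $\alpha=0.5+\delta$. Otherwise $a\le1/4$, and it is at least $m$ for $\alpha=0.5-\delta$. So $D^+$ or $D^-$ satisfies the hypothesis of Lemma 6. Collapsing the corresponding interval lowers the risk by at least $\tau(1-2q_t)>0$. □

### B.2 Proof of Theorem 12

*Proof.* **Affine pieces.** Let $v(x):=(x,x^2,x^3)$ and $w_i:=v''(i)/6$. Every polynomial $p$ of degree at most 3 equals $f\circ v$ for a unique affine function $f$ on $\mathbb R^3$, and the slope of $f$ along $w_i$ is $p''(i)/6$. Put $M:=2K^2$. For labels $i\ne j$, define the affine function $f_{ij}$ by
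$$f_{ij}(v(x)):=M\operatorname{sgn}(s)\,z-z^2-\frac{2z(z-s)^2}{s},\qquad z:=x-i,\quad s:=j-i,$$
and put $\kappa_{ij}:=M|j-i|-(j-i)^2>0$. These functions have three properties.

1. *$f_{ij}(v(i))=0$, and $f_{ij}$ has slope 1 along $w_i$.* The polynomial in $z$ has no constant term, and its coefficient of $z^2$ is 3.
2. *$f_{ij}+f_{ji}\equiv\kappa_{ij}$.* Swapping $i$ and $j$ replaces $(z,s)$ by $(z-s,-s)$. So the sum is $M|s|-z^2-(z-s)^2+2z(z-s)=M|s|-s^2$.
3. *$f_{ik}(v(j))<\kappa_{ij}=f_{ij}(v(j))$ for distinct $i,j,k$.* To evaluate the left side, take $z=j-i$ and $s=k-i$. If their signs agree, the value is $\kappa_{ij}-2(z/s)(z-s)^2<\kappa_{ij}$. Otherwise it is at most $|z|\,(2(j-k)^2-M)<0$.

**Loss and link.** Write $\|\cdot\|$ for the maximum norm. Choose $\epsilon>0$ with $\epsilon\|w_i\|\le1$ and $\epsilon\|v(i)-v(j)\|<\kappa_{ij}$ for all $i\ne j$. Define the nonnegative polyhedral loss
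$$L(u,y):=\max\Big\{\epsilon\|u-v(y)\|,\ \max_{j\ne y}f_{yj}(u)\Big\}.$$
Then $L(v(t),t)=0$. For $y\ne t$, Property 3 and the choice of $\epsilon$ make $f_{yt}$ the strictly largest piece of $L(\cdot,y)$ at $v(t)$. By continuity, there is $\beta\in(0,1/2)$ such that
$$L(u,y)=f_{yt}(u)\quad\text{whenever }y\ne t\text{ and }\|u-v(t)\|\le2\beta.\tag{5}$$
Link $u$ to $t$ if $\|u-v(t)\|\le\beta$, which holds for at most one label. Reject if there is no such label.

**Wrong label.** Suppose $u$ is linked to a wrong label $t$, so $q_t>1/2$. Move it to $u+\epsilon\beta w_t$, which is within $2\beta$ of $v(t)$. By Property 1 and the choice of $\epsilon$, the loss of $t$ rises by at most $\epsilon\beta$. By (5) and Properties 1 and 2, every other loss falls by $\epsilon\beta$. So the risk drops by at least $\epsilon\beta(2q_t-1)>0$.

**Wrong rejection.** Suppose $u$ is wrongly rejected, and let $t$ have $q_t<1/2$. For $y\ne t$, Property 2 and (5) give
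$$L(u,y)\ \ge\ \kappa_{ty}-f_{ty}(u)\ \ge\ L(v(t),y)-L(u,t).$$
Since $\|u-v(t)\|>\beta$, it follows that
$$R(u)-R(v(t))\ \ge\ (1-2q_t)L(u,t)\ \ge\ \epsilon\beta(1-2q_t)>0.$$
Both gaps depend on $u$ only through $t$, so the pair is calibrated. □

## C Proof of Theorem 14

*Proof.* **Lower bound.** Let a convex loss $L$ embed $\ell_{01c}$ through $\psi$. Under the uniform distribution on two labels $i\ne j$, label $i$ is optimal with risk $1/2$. So $\psi(i)$ minimizes $R$, which gives
$$L(u,i)+L(u,j)\ge1\quad\text{for all }u\in\mathbb R^d.\tag{6}$$
Let $P$ be the convex hull of $\psi(1),\dots,\psi(K)$, and let $n\le d$ be its dimension. For $s\in(0,1/2)$, put $P_i:=(1-s)\psi(i)+sP\subseteq P$. By convexity, $L(\cdot,i)\le1$ on $P$. Since $L(\psi(i),i)=0$, convexity also gives $L(\cdot,i)\le s$ on $P_i$. By (6), the sets $P_i$ are pairwise disjoint. Comparing $n$-dimensional volumes gives $Ks^n\le1$, and letting $s\uparrow1/2$ gives $K\le2^n\le2^d$.

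**Upper bound.** We use a variant of the binary encoding loss of Ramaswamy et al. [2018]. For $d=\lceil\log_2K\rceil$, choose distinct points $\psi(y)\in\{0,1\}^d$, and set
$$\psi(\bot):=(\tfrac12,\dots,\tfrac12),\qquad L(u,y):=\|u-\psi(y)\|_\infty.$$
Then $L(\psi(t),y)=\ell_{01c}(t,y)$ for all $t\in\widehat{\mathcal Y}$ and $y\in\mathcal Y$.

Given $u$, let the label $t$ attain $a:=\min_yL(u,y)$. If $a\ge1/2$, then $L(u,\cdot)\ge\ell_{01c}(\bot,\cdot)$. Otherwise, the triangle inequality gives $L(u,y)\ge1-a$ for $y\ne t$, so
$$L(u,\cdot)\ \ge\ (1-2a)\,\ell_{01c}(t,\cdot)+2a\,\ell_{01c}(\bot,\cdot).$$
Thus the least surrogate risk equals the least zero-one-$c$ risk for every $\boldsymbol\eta$, and $L$ embeds $\ell_{01c}$. □
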